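\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathbf{d}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Safe}{\mathfrak{S}}
\newcommand{\Targ}{\mathfrak{T}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Cont}{\mathrm{Cont}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Exact Conditions for Compositional Abstraction-based Synthesis]{Exact Conditions for Compositional Abstraction-based Synthesis: Indexed simulations and a dichotomy for finite component libraries}
\author{Claude}
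\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we sharpen both steps of the approximate composition approach of Saoud, Jagtap, Zamani and Girard. For the abstraction step, we introduce alternating simulations indexed by the current outputs of the neighbors. They compose over arbitrary graphs and can give exponentially smaller abstractions than relations between states alone. For nonblocking abstractions, they are also necessary if controllers are to be transferred in every network. For the synthesis step, we classify all finite libraries of update rules over a finite alphabet that contain the constants and an equality test. If the library has an edge polymorphism, then for every network and safe set built from it, the maximal safety controller is computed exactly in polynomial time, without forming the product system. For every other such library the problem is PSPACE-hard. Three families of examples illustrate the classification.
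\end{abstract}

\maketitle

\section{Introduction}

Symbolic control replaces a plant by a finite model, solves a game on that model, and transfers the solution back through an alternating simulation relation \cite{AHKV98,Tab09}. For a network of $N$ components, the finite model typically has exponentially many states in $N$. Compositional methods therefore try to do as much as possible component by component.

Saoud, Jagtap, Zamani and Girard \cite{SJZG21} proposed such a method, which requires no small-gain condition. It rests on approximate composition, in which internal inputs may differ from the neighbors' outputs by a given tolerance. Their compositionality theorem (Theorem~4.1; we use the numbering of the arXiv version) derives a global approximate alternating simulation from local ones. Their completeness theorem (Theorem~5.6) states that local safety synthesis, followed by synthesis on the product of the controlled components, returns the maximal safety controller. Two questions remain. What is the weakest local relation that can be used in the first theorem? When can the exponential product be removed from the second?

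Our contribution has three parts. First, we introduce indexed simulations and prove the compositionality theorem for them, for arbitrary transition systems and graphs (Theorem~\ref{thm:comp}). The hypothesis printed in \cite{SJZG21} has to be changed in any case, because it does not imply the conclusion (Example~\ref{ex:counter}). Second, we prove that for nonblocking abstractions our condition cannot be weakened: when it fails, controller refinement fails in a cascade of two components (Theorem~\ref{thm:nec}). Third, we answer the second question for networks built from any fixed finite library of rules over a finite alphabet, provided that the library contains the constants and an equality test and that components output their states. Exact safety synthesis is either polynomial or PSPACE-hard, and a decidable algebraic property of the library tells which (Theorem~\ref{thm:dich}).

\textbf{Related works:}
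Local relations that account for all internal inputs appear in \cite{TI08,MSSM18,KAZ18,SZ19}. Approximate composition has been extended to bisimulations of incrementally stable systems \cite{BSJS22} and to stochastic systems \cite{SBS26}. These works give sufficient conditions, expressed by one relation or function on pairs of states. Letting a simulation depend on upcoming inputs is known from lookahead simulations of automata \cite{MC13}. Our necessity proof adapts the classical idea of testing a system against the mirror of its specification \cite{Dil89}.

Assume-guarantee synthesis, as in \cite{MGW17}, avoids the product but is conservative. Completeness results are given in \cite{PPB18} for incrementally stable networks with regular specifications, and compositional synthesis for discrete event systems with temporal goals is studied in \cite{GBU25}. We know of no earlier classification of the libraries for which exact synthesis is polynomial in the number of components.

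The tools for that classification come from constraint satisfaction. We use the compact representations of \cite{BIM10,IMM10} and a theorem of Barto \cite{Bar18}. Our switch follows the idea of \cite{BCV13}, where failure of congruence modularity yields coNP-hardness of comparing static formulas. We combine it with the clocks of \cite{SM73} and the permutation programs of \cite{Bar89,CF91}. The closest classifications and algorithms known to us concern periodic constraint problems, which have no adversary \cite{MHRS98,Che05}, and quantified constraints, whose horizon is written out in the input \cite{BBC09}.

Compared with \cite{SJZG21} and its successors, we obtain the following.
\begin{itemize}
\item The local condition is exact for nonblocking abstractions. In one example it allows $2n$ abstract states where two-way relations between states need $n^m$, with $m$ the number of internal input values.
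\item For libraries with an edge polymorphism, the maximal controller is obtained in polynomial time on every graph. Safe sets written in the library need not be decomposable, and reach-and-stay objectives with a uniform deadline are covered.
\item For all other libraries in our setting, no method does this unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{itemize}

\section{Transition Systems and Behavioral Relations}

\textbf{Notations:} Every pseudometric is written $\dd$, and products carry the maximum pseudometric. For a tuple $x$ and an index set $J$, the corresponding subtuple is $x_J$. The domain $\dom(C)$ of a set-valued map $C$ is the set of points with nonempty image.

\begin{definition}
A transition system $S=(X,U,W,\Delta,Y,H)$ has states $X$, external inputs $U$, internal inputs $W$, a transition map $\Delta:X\times U\times W\rightrightarrows X$, outputs $Y$ and an output map $H:X\to Y$. The sets $U$, $W$, $Y$ lie in pseudometric spaces. If $W$ is a single point, we omit it and call $S$ closed.
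\end{definition}

An input is \emph{enabled} if it has a successor. The data of an abstraction $\hat S$ carry hats and lie in the same pseudometric spaces as those of $S$. We state our results for pairs of states, so initial states are left out. For $\rho\ge0$ and a nominal internal input $v$, put
\begin{equation}\label{eq:tol}
\Delta^\rho(x,u,v)=\bigcup_{w\in W,\ \dd(w,v)\le\rho}\Delta(x,u,w)
\end{equation}
if no set in this union is empty, and $\Delta^\rho(x,u,v)=\emptyset$ otherwise.

\begin{definition}
For closed systems, $\RR\subseteq X\times\hat X$ is an $(\varepsilon,\mu)$-approximate alternating simulation relation from $\hat S$ to $S$ if every $(x,\hat x)\in\RR$ satisfies:
\begin{itemize}
\item[(i)] $\dd(H(x),\hat H(\hat x))\le\varepsilon$;
\item[(ii)] for each $\hat u$ enabled at $\hat x$, there is $u$ enabled at $x$, with $\dd(u,\hat u)\le\mu$, such that each $x'\in\Delta(x,u)$ is related to some $\hat x'\in\hat\Delta(\hat x,\hat u)$.
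\end{itemize}
\end{definition}

Such a relation transfers controllers: one maintains a related abstract run and translates its inputs by (ii). For systems with internal inputs we use the following notion.

\begin{definition}\label{def:indexed}
Let $V$ be a nonempty set of nominal internal inputs and let $\varepsilon,\mu,\delta\ge0$. A family $(\RR^v)_{v\in V}$ of subsets of $X\times\hat X$ is an $(\varepsilon,\mu)$-indexed simulation from $\hat S$ to $S$ at tolerance $\delta$ if, for all $v\in V$ and $(x,\hat x)\in\RR^v$:
\begin{itemize}
\item[(i)] $\dd(H(x),\hat H(\hat x))\le\varepsilon$;
\item[(ii)] for each $\hat u$ with $\hat\Delta^{\delta+\mu}(\hat x,\hat u,v)\ne\emptyset$, there is $u$ with $\dd(u,\hat u)\le\mu$ and $\Delta^\delta(x,u,v)\neq\emptyset$ such that
\[
\forall x'\in\Delta^\delta(x,u,v)\quad\forall v'\in V\quad\exists\hat x'\in\hat\Delta^{\delta+\mu}(\hat x,\hat u,v):\quad(x',\hat x')\in\RR^{v'}.
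\]
\end{itemize}
The simulation is plain if $\RR^v$ does not depend on $v$.
\end{definition}

The abstract successor is thus chosen after the next nominal input $v'$ is known. Unions of indexed simulations are indexed simulations, so there is a largest one, denoted $(\RR^v_{\max})$. For finite data it is found in polynomial time by repeatedly deleting the triples $(x,\hat x,v)$ that violate (i) or (ii).

\section{Networks of Transition Systems and Approximate Composition}

Let $I=\{1,\ldots,N\}$ be the vertex set of a directed graph, and let $\NN(i)$ be the set of in-neighbors of $i$. Cycles and self-loops are allowed. Vertex $i$ carries a system $S_i$, and $W_i$ lies in the same space as $V_i=\prod_{j\in\NN(i)}Y_j$.

\begin{definition}
For $M=(\delta_1,\ldots,\delta_N)$, the $M$-approximate composition $S_M$ is the closed system with states $\prod_iX_i$, inputs $\prod_iU_i$, output $H(x)=(H_i(x_i))_{i\in I}$, and
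\[
\Delta_M(x,u)=\prod_{i\in I}\Delta_i^{\delta_i}\big(x_i,u_i,H(x)_{\NN(i)}\big).
\]
It is exact if $M=0$ and the pseudometrics are metrics.
\end{definition}

This is the composition of \cite{SJZG21}, except that by \eqref{eq:tol} an external input must be enabled for every internal input within the tolerance. The two definitions agree for exact composition, and also when enabledness does not depend on the internal input.

The local relation of \cite{SJZG21} chooses the concrete internal input existentially, although in a network the neighbors impose it. The next example shows that this is not enough.

\begin{example}\label{ex:counter}
Take the graph $1\to2$, real signals, and a single external input. The systems $S_1$ and $\hat S_1$ have one state with a self-loop, and outputs $1$ and $0$ respectively. The system $S_2$ has $X_2=\{0,3\}$, $W_2=\{0,1\}$, initial state $0$, output $x$ and dynamics $x^+=3w$. Its abstraction is the restriction to $\hat X_2=\hat W_2=\{0\}$.

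The hypotheses of \cite[Theorem 4.1]{SJZG21} hold with $\varepsilon_1=1$, $\varepsilon_2=\mu_i=\delta_i=0$ and $\hat M=(1,1)$, since $\hat w=0$ is matched by $w=0$. The abstract network outputs $(0,0)$ forever, while the concrete network outputs $(1,3)$ after one step. So the asserted precision $1$ fails.
\end{example}

\section{Compositionality Results}

We begin by showing that indexed simulations compose.

\begin{theorem}\label{thm:comp}
Let $\{S_i\}_{i\in I}$ and $\{\hat S_i\}_{i\in I}$ be transition systems on the same graph, and let $M=(\delta_i)_{i\in I}$ and $\hat M=(\hat\delta_i)_{i\in I}$. Suppose that for every $i\in I$:
\begin{itemize}
\item $(\RR_i^v)_{v\in V_i}$ is an $(\varepsilon_i,\mu_i)$-indexed simulation from $\hat S_i$ to $S_i$ at tolerance $\delta_i$;
\item each $v\in V_i$ is within $\delta_i+\mu_i$ of some point of $\hat W_i$;
\item $\hat\delta_i\ge\mu_i+\delta_i+\max_{j\in\NN(i)}\varepsilon_j$, an empty maximum being $0$.
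\end{itemize}
Then
\[
\RR=\big\{(x,\hat x)\ \big|\ (x_i,\hat x_i)\in\RR_i^{H(x)_{\NN(i)}}\text{ for all }i\in I\big\}
\]
is a $(\max_i\varepsilon_i,\max_i\mu_i)$-approximate alternating simulation relation from $\hat S_{\hat M}$ to $S_M$. Outputs and inputs of component $i$ are matched within $\varepsilon_i$ and $\mu_i$ respectively.
\end{theorem}

\begin{proof}
Let $(x,\hat x)\in\RR$, and put $v_i=H(x)_{\NN(i)}$ and $\hat v_i=\hat H(\hat x)_{\NN(i)}$. Definition~\ref{def:indexed}(i) gives the output bounds, and hence $\dd(v_i,\hat v_i)\le\max_{j\in\NN(i)}\varepsilon_j$.

Let $\hat u$ be enabled at $\hat x$. The ball of radius $\delta_i+\mu_i$ around $v_i$ meets $\hat W_i$ and lies in the ball of radius $\hat\delta_i$ around $\hat v_i$. Therefore
\begin{equation}\label{eq:incl}
\emptyset\neq\hat\Delta_i^{\delta_i+\mu_i}(\hat x_i,\hat u_i,v_i)\subseteq\hat\Delta_i^{\hat\delta_i}(\hat x_i,\hat u_i,\hat v_i).
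\end{equation}
Take $u_i$ from Definition~\ref{def:indexed}(ii). Then $\dd(u_i,\hat u_i)\le\mu_i$, and $u=(u_i)_i$ is enabled at $x$.

Given $x'\in\Delta_M(x,u)$, put $v_i'=H(x')_{\NN(i)}$. These values depend only on the concrete successor, so the abstract successors can be chosen separately. For each $i$, choose $\hat x_i'\in\hat\Delta_i^{\delta_i+\mu_i}(\hat x_i,\hat u_i,v_i)$ with $(x_i',\hat x_i')\in\RR_i^{v_i'}$. Then $(x',\hat x')\in\RR$, and $\hat x'\in\hat\Delta_{\hat M}(\hat x,\hat u)$ by \eqref{eq:incl}.
\end{proof}

\begin{remark}
The direct repair of \cite[Theorem 4.1]{SJZG21} is a special case. Suppose that all inputs are enabled and that each $v\in V_i$ is within $\delta_i$ of a point of $W_i$. Ask for one nonempty relation with output error at most $\varepsilon_i$, in which each $\hat u$ has a match $u$ within $\mu_i$ such that every transition under every $w\in W_i$ is matched under some $\hat w$ within $\mu_i$ of $w$. By the triangle inequality, this is a plain simulation and the second hypothesis holds. Theorem~\ref{thm:comp} then applies with the original parameter $\hat\delta_i=\mu_i+\delta_i+\max_j\varepsilon_j$.
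\end{remark}

For the converse, consider a closed system $E$ with outputs in $V$ that feeds $S$ at tolerance $\delta$, or $\hat S$ at tolerance $\delta+\mu$. These are the parameters of Theorem~\ref{thm:comp} when $E$ is its own abstraction. A \emph{step requirement} is a set of tuples $(e,q,y,u)$, consisting of the state and input of $E$ and the output and external input of the other component. A controller \emph{enforces} it if it always selects enabled inputs and all steps of all its runs lie in that set. The \emph{inflation} of a step requirement allows an error $\varepsilon$ in $y$ and an error $\mu$ in $u$.

\begin{theorem}\label{thm:nec}
Assume that $\hat S$ is nonblocking: for all $\hat x\in\hat X$ and $v\in V$, some $\hat u$ has $\hat\Delta^{\delta+\mu}(\hat x,\hat u,v)\ne\emptyset$. Then the following are equivalent for $x\in X$, $\hat x\in\hat X$ and $v\in V$:
\begin{itemize}
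\item[(a)] $(x,\hat x)\in\RR^v_{\max}$;
\item[(b)] for every $E$ and every state $e$ of $E$ with output $v$, if a step requirement can be enforced from $(e,\hat x)$, then its inflation can be enforced from $(e,x)$.
\end{itemize}
If $\hat S$ and $V$ are finite, it suffices to consider finite $E$.
\end{theorem}

\begin{proof}
For (a)$\Rightarrow$(b), apply Theorem~\ref{thm:comp} with the identity relation on $E$, matching each input of $E$ with itself.

Assume (b) and write $D=\hat\Delta^{\delta+\mu}$. Call $\sigma:\hat X\to\hat U$ a \emph{selector for} $v'$ if $D(q,\sigma(q),v')\ne\emptyset$ for all $q\in\hat X$. Selectors exist because $\hat S$ is nonblocking. Define $E$ as follows.
\begin{itemize}
\item Its states are the triples $(P,v',\sigma)$, where $\emptyset\ne P\subseteq\hat X$, $v'\in V$, and $\sigma$ is a selector for $v'$. The output is $v'$.
\item The enabled inputs at this state are the elements $q\in P$.
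\item The successors under $q$ are all states whose first entry is $D(q,\sigma(q),v')$.
\end{itemize}
Take the step requirement $y=\hat H(q)$, $u=\sigma(q)$. In the abstract cascade it can be enforced whenever the state of $\hat S$ lies in $P$. Indeed, choose that state as $q$ and apply $\sigma(q)$; membership in $P$ is then preserved.

Let $Z$ be the set of states of the concrete cascade from which the inflation can be enforced. Call $(P,z)$ \emph{good} if $((P,v',\sigma),z)\in Z$ for all $v'$ and all selectors $\sigma$ for $v'$. Let $\mathcal Q^{v'}$ consist of the pairs $(z,q)$ with $\dd(H(z),\hat H(q))\le\varepsilon$ that satisfy:
\begin{itemize}
\item[($*$)] for each $\hat u$ with $D(q,\hat u,v')\neq\emptyset$, there is $u$ within $\mu$ of $\hat u$ such that $\Delta^\delta(z,u,v')\ne\emptyset$ and $(D(q,\hat u,v'),z')$ is good for all $z'\in\Delta^\delta(z,u,v')$.
\end{itemize}

We claim that if $((P,v',\sigma),z)\in Z$ for all selectors $\sigma$ for $v'$, then $(z,q)\in\mathcal Q^{v'}$ for some $q\in P$. Suppose not. For each $q\in P$ with $\dd(H(z),\hat H(q))\le\varepsilon$, let $\sigma(q)$ be an input $\hat u$ violating ($*$), and complete $\sigma$ to a selector. Let $(q,u)$ be the first move of a successful controller from $((P,v',\sigma),z)$. This move is enabled, we have $\dd(H(z),\hat H(q))\le\varepsilon$ and $\dd(u,\sigma(q))\le\mu$, and all successors lie in $Z$. Hence $\sigma(q)$ does not violate ($*$), a contradiction.

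By the claim, a good pair $(P,z')$ admits, for every $v''\in V$, some $q'\in P$ with $(z',q')\in\mathcal Q^{v''}$. Together with ($*$), this shows that $(\mathcal Q^{v'})$ is an indexed simulation. Finally, (b) gives $((\{\hat x\},v,\sigma),x)\in Z$ for all selectors $\sigma$ for $v$. The claim yields $(x,\hat x)\in\mathcal Q^v\subseteq\RR^v_{\max}$.
\end{proof}

The index can make a large difference in size. To exclude abstractions that are small only because they are conservative, we compare abstractions that are related to the component in both directions.

\begin{proposition}
Let $n,m\ge2$, $V=W=\{1,\ldots,m\}$ and $\delta=\mu=0$. There is a system $S$ with a state $x_0$ such that:
\begin{itemize}
\item[(a)] $x_0$ and one state of a system with $2n$ states are related in both directions, for every index, by indexed simulations with $\varepsilon=0$;
\item[(b)] if $x_0$ and a state $t_0$ of a system $T$ are related in both directions by plain simulations with $\varepsilon<1/2$, then $T$ has at least $n^m$ states.
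\end{itemize}
\end{proposition}

\begin{proof}
The states of $S$ are the numbers $c\in\{1,\ldots,n\}$, with output $c$, and the maps $g:W\to\{1,\ldots,n\}$, with output $0$. There is one external input. Each number has all maps as successors, and the only successor of $g$ under $w$ is $g(w)$. Put $x_0=1$.

(a) Let $\hat S$ retain only the numbers and the constant maps. Let $\RR^v$ relate each number to itself and each $g$ to the constant map with value $g(v)$. This is an indexed simulation from $\hat S$ to $S$. The identity on the states of $\hat S$ is one from $S$ to $\hat S$.

(b) Let $\RR_1$ be the simulation from $T$ to $S$, and $\RR_2$ the one from $S$ to $T$. Fix an internal input. By $\RR_2$, some enabled input at $t_0$ has the property that each of its successors $t$ satisfies $(t,g_t)\in\RR_2$ for some map $g_t$. By $\RR_1$, applied to this input, each map $g$ satisfies $(g,t)\in\RR_1$ for one of these successors $t$.

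For any $v$, the pair $(t,g_t)$ provides an enabled input at $t$ all of whose successors have outputs within $\varepsilon$ of $g_t(v)$. The pair $(g,t)$ shows that one of them has output within $\varepsilon$ of $g(v)$. Thus $g=g_t$. So $t\mapsto g_t$ is onto a set of $n^m$ maps.
\end{proof}

\section{Bottom-up safety controller synthesis}

Theorem~\ref{thm:comp} reduces synthesis to a network of finite components whenever finite local abstractions are available. We now determine when such networks can be solved without enumerating their states.

\subsection{Component libraries}

\begin{definition}
Let $A$ be a finite alphabet with at least two letters. A library is a finite set $F$ of partial maps from powers of $A$ to $A$. It contains the constant unary maps and the equality test $\eq$, which is defined only on the diagonal of $A^2$, by $\eq(a,a)=a$.
\end{definition}

A \emph{term} is an expression formed from variables and members of $F$. It is defined at a point when all its subterms are.

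\begin{definition}
A component over $F$ has $X_i=Y_i=A^{n_i}$, $U_i=A^{m_i}$, $W_i=V_i$, the identity output map, and a nonempty list of modes. A mode is an $n_i$-tuple of terms in the coordinates of $(x_i,u_i,w_i)$. If all modes are defined, $\Delta_i(x_i,u_i,w_i)$ is the set of their values; otherwise it is empty. A network over $F$ is an exact composition of such components, on any graph. A set over $F$ is the set of network states at which all terms of a given list are defined.
\end{definition}

The disturbance picks the mode after the controller has moved. Undefined values express constraints, in the same way as the inputs removed by a local safety controller. Any finite collection of finite components with state outputs can be written over some library, by naming states and inputs with letters and enumerating successors as modes. Below, $F$ is fixed, running times refer to the length of the description of the network and the sets, and $n=\sum_in_i$.

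\begin{remark}\label{rem:approx}
Approximate composition fits in this model. Suppose that $A$ is a metric space and that the ball of radius $\delta_i$ around each $a$ equals $\{\pi(a)\mid\pi\in\Pi_i\}$, for a set $\Pi_i\subseteq F$ of total unary maps. Applying members of $\Pi_i$ to the coordinates of $w_i$ in all possible ways turns $S_M$ into a network over $F$. If the dimensions of the $w_i$ are bounded, the description grows by a constant factor.
\end{remark}

An operation $p:A^m\to A$ \emph{preserves} a relation if applying $p$ coordinatewise to $m$ of its tuples always gives one of its tuples. The relation is then called $p$-invariant. A \emph{polymorphism} of $F$ preserves the graph of every $f\in F$. Because $F$ contains the constants, polymorphisms satisfy $p(a,\ldots,a)=a$.

For $k\ge2$, a \emph{$k$-edge operation} has arity $k+1$ and satisfies, for all $a,b\in A$,
\begin{equation}\label{eq:edge}
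\begin{gathered}
p(b,b,a,a,\ldots,a)=p(b,a,b,a,\ldots,a)=a,\\
p(a,\ldots,a,b,a,\ldots,a)=a\quad\text{when the single $b$ is in position $4$ or later}.
\end{gathered}
\end{equation}
A \emph{near-unanimity operation} has arity at least $3$ and satisfies the last identity for every position of $b$. Adding an unused first argument to one of arity $k$ gives a $k$-edge operation.

\subsection{Safety controller}

For a network with transition map $\Delta$ and a set $Z$ of states, let
\[
G(Z)=\{(x,u)\mid\emptyset\ne\Delta(x,u)\subseteq Z\},
\]
and let $\Pre(Z)$ be the projection of $G(Z)$ on $x$. Given a safe set $\Safe$, the iteration
\begin{equation}\label{eq:iter}
Z_0=\Safe,\qquad Z_{t+1}=\Safe\cap\Pre(Z_t)
\end{equation}
decreases to the maximal controlled invariant set $\Cont(\Safe)$. The maximal safety controller $C^*$ has domain $\Cont(\Safe)$, and its graph consists of the pairs $(x,u)\in G(\Cont(\Safe))$ with $x\in\Safe$ \cite{Tab09}.

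We also consider \emph{uniform reach-and-stay} for a target $\Targ$. Here one seeks a controller and a deadline such that all runs remain in $\Safe$ forever, and in $\Targ$ from the deadline on.

\subsection{Bottom-up synthesis of controllers}

We need four auxiliary lemmas. The first collects published results.

\begin{lemma}[{\cite{BIM10,IMM10}}]\label{lem:rep}
Fix a $k$-edge operation $p$ on $A$. There is a set $\mathcal P\subseteq A^2$, the minority pairs, with the following properties. Let the signature of $R\subseteq A^\ell$ consist of
\begin{itemize}
\item the tuples in the projections of $R$ on sets of fewer than $k$ coordinates, each labeled by its set of coordinates;
\item the triples $(j,a,b)$ with $(a,b)\in\mathcal P$ for which two tuples of $R$ agree before position $j$ and have entries $a$ and $b$ there.
\end{itemize}
Call a subset of $R$ with the same signature a representation of $R$. If $R$ is $p$-invariant, then:
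\begin{itemize}
\item[(a)] every representation generates $R$ under $p$;
\item[(b)] from a representation of $R$, a $p$-invariant relation $T$ of bounded arity and a list $J$ of coordinates, a representation of $\{z\in R\mid z_J\in T\}$ can be computed in polynomial time.
\end{itemize}
\end{lemma}

A signature has $O(\ell^{k-1})$ elements, each witnessed by at most two tuples. We prune every representation to that size after each operation, so sizes do not accumulate. The next lemma treats the components one at a time.

\begin{lemma}\label{lem:step}
Let $p$ be a $k$-edge polymorphism of $F$.
\begin{itemize}
\item[(a)] Strict chains of $p$-invariant subsets of $A^n$ have length $O(n^{k-1})$.
\item[(b)] Sets over $F$ are $p$-invariant. For a network over $F$ and $p$-invariant sets $Z,Z'$, so are $Z\cap Z'$, $G(Z)$ and $\Pre(Z)$. Representations of all these sets can be computed in polynomial time, given representations of $Z$ and $Z'$.
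\end{itemize}
\end{lemma}

\begin{proof}
(a) Signatures increase with the relation. If invariant relations $R\subseteq R'$ have the same signature, then $R$ represents $R'$, and Lemma~\ref{lem:rep}(a) gives $R=R'$.

(b) The following operations preserve invariance and take polynomial time on representations.
\begin{itemize}
\item Product: the product of two representations represents the product.
\item Projection on an initial segment of the coordinates: the projected representation represents the projection.
\item Intersection: form the product, equate corresponding coordinates by Lemma~\ref{lem:rep}(b), and project.
\item Requiring that a term be defined, or be equal to a given coordinate: append a factor $A$ for each subterm, impose the graphs of the maps involved and the equality by Lemma~\ref{lem:rep}(b), and project.
\end{itemize}
The first two claims follow directly from the definition of the signature. This covers sets over $F$ and $Z\cap Z'$.

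Write $f_{i,d}(x,u)$ for mode $d$ of component $i$, with the neighbors' states substituted for $w_i$. Put $T_N=\{(x,u,x_1',\ldots,x_N')\mid x'\in Z\}$. For $i=N,\ldots,1$, define
\[
T_{i-1}=\bigcap_d\big\{(x,u,x'_1,\ldots,x'_{i-1})\ \big|\ \exists x_i':\ x_i'=f_{i,d}(x,u),\ (x,u,x_1',\ldots,x_i')\in T_i\big\}.
\]
By induction, a tuple lies in $T_i$ exactly when all modes of components $i+1,\ldots,N$ are defined and every choice of them completes $(x_1',\ldots,x_i')$ to a point of $Z$. Hence $T_0=G(Z)$. Each listed mode is processed once, using the operations above. One more projection gives $\Pre(Z)$.
\end{proof}

We turn to libraries without an edge polymorphism. Let $B$ be the finite set of binary operations on $A$. Define $\zero,\one\in B$ by $\zero(a,b)=a$ and $\one(a,b)=b$. For a polymorphism $p$ of arity $6$, put
\begin{gather*}
p_0(a,b)=p(a,a,b,b,b,b),\\
p_1(a,b)=p(a,b,a,a,b,b),\qquad p_2(a,b)=p(a,b,a,b,a,b).
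\end{gather*}
Let $\Sigma\subseteq B^3$ be the set of all triples $(p_0,p_1,p_2)$ obtained in this way. The six projections show that
\begin{equation}\label{eq:switch}
(\zero,c,c)\in\Sigma\quad\text{and}\quad(\one,c,c')\in\Sigma\qquad\text{for all }c,c'\in\{\zero,\one\}.
\end{equation}
We regard $\Sigma$ as a switch between its last two entries, closed when the first entry is $\zero$ and open when it is $\one$. The \emph{switch graph} is the undirected graph on $B$ that joins $c$ and $c'$ whenever $(\zero,c,c')\in\Sigma$.

\begin{lemma}\label{lem:day}
If $\zero$ and $\one$ are connected in the switch graph, then $F$ has an edge polymorphism.
\end{lemma}

\begin{proof}
We use the following published result. Suppose that the polymorphisms of finitely many relations on a finite set include operations $m_0,\ldots,m_r$ satisfying
\begin{gather*}
m_0(a,b,c,d)=a,\qquad m_r(a,b,c,d)=d,\qquad m_j(a,b,b,a)=a\ \text{ for all }j,\\
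m_j(a,a,b,b)=m_{j+1}(a,a,b,b)\ \text{ for even }j,\\
m_j(a,b,b,d)=m_{j+1}(a,b,b,d)\ \text{ for odd }j.
\end{gather*}
Then they include an edge operation. Indeed, these identities characterize congruence modular varieties \cite{Day69}; finite, finitely related algebras in such varieties have few subpowers \cite{Bar18}; and having few subpowers is equivalent to having an edge term \cite{BIM10}.

Take a path from $\zero$ to $\one$. For an edge of the path, witnessed by $p$ with $p_0=\zero$, form the polymorphisms
\[
m'(a,b,c,d)=p(a,d,b,b,c,c),\qquad m''(a,b,c,d)=p(a,d,b,c,b,c).
\]
They agree when $b=c$, and both return $a$ at $(a,b,b,a)$. At $(a,a,b,b)$ they return $p_1(a,b)$ and $p_2(a,b)$, the values of the two ends of the edge. List these pairs along the path, each in the order in which its ends are visited. Put the first projection before the list and the fourth projection after it. The resulting sequence satisfies all the identities.
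\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that $\zero$ and $\one$ are not connected in the switch graph. Let $\Psi=\exists z_1\forall z_2\cdots\exists z_{s-1}\forall z_s\,\psi(z)$, with $s\ge2$ even and $\psi$ in conjunctive normal form. One can construct in polynomial time a network over $F$ and a state $x$ such that, when all states are safe,
\[
x\in Z_{16^s},\qquad\text{and}\qquad x\in\dom(C^*)\iff\Psi\text{ is true}.
\]
The components have one mode, one state coordinate, and in-degree bounded in terms of $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: building blocks.} We use actuators $x^+=u$, holders $x^+=x$, delays $x^+=w$, and monitors
\[
x^+=\eq(w_1,w_2)\qquad\text{or}\qquad x^+=\eq(f(w_1,\ldots,w_r),w_{r+1}),\quad f\in F.
\]
A monitor blocks the network unless its equation holds. A \emph{register} is a group of $|A|^2$ components storing an element of $B$.

To impose $\Sigma$ on three registers, add $|A|^6$ actuators storing the table of an operation $p$. That $p$ is a polymorphism, and that $p_0,p_1,p_2$ equal the three registers, is a fixed finite list of monitor equations. Thus a switch costs a constant number of components.

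A ring of $q$ delay registers, initialized with one $\zero$ and otherwise $\one$, is a clock. Its register number $r$ holds $\zero$ exactly when $t\equiv r\pmod q$. A switch controlled by that register is closed exactly at those times.

\emph{Step 2: a word of permutations.} Following \cite{Bar89}, take $5$-cycles $\alpha,\beta$ on $\{1,\ldots,5\}$ whose commutator is a $5$-cycle, and write $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$. Products are read from left to right. For $a,b\in\{0,1\}$ we have $\alpha^a\beta^b\alpha^{-a}\beta^{-b}\gamma=\gamma^{1-ab}$. All $5$-cycles are conjugate, so there are fixed permutations $h_0,\ldots,h_4$ with
\begin{equation}\label{eq:nand}
h_0\gamma^ah_1\gamma^bh_2\gamma^ah_3\gamma^bh_4=\gamma^{1-ab}.
\end{equation}

For a binary string $z$ of length at most $s$, define a word $\omega_z$ of length $16^{s-|z|}$. If $|z|=s$, it is the single letter $\gamma^{\psi(z)}$. Otherwise it has sixteen blocks of equal length. The first nine are
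\[
h_0,\ \omega_{z0},\ h_1,\ \omega_{z1},\ h_2,\ \omega_{z0},\ h_3,\ \omega_{z1},\ h_4,
\]
with each $h_j$ followed by identities. The last seven contain only identities.

Put $T=16^s$, and let $g(0),\ldots,g(T-1)$ be the word of the empty string. Two levels of the operation $1-ab$ evaluate one pair of quantifiers $\exists\forall$. By \eqref{eq:nand}, the product of this word is therefore $\gamma$ if $\Psi$ is true, and the identity otherwise.

The letter $g(\tau)$ is computable in logarithmic space from $\psi$ and the $s$ hexadecimal digits of $\tau$. If all digits lie in $\{1,3,5,7\}$, they specify a string $z$, and one evaluates $\psi(z)$. Otherwise, the letter is determined by the first digit outside this set and by whether all later digits vanish.

\emph{Step 3: time-dependent connections.} Build clocks for the first $4s+1$ primes $q_j$. Their product $L$ exceeds $T+1$. Precompute the numbers $c_j(r)\in[0,L)$ that are congruent to $r$ modulo $q_j$ and to $0$ modulo the other primes. Then
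\[
\tau:=t\bmod L=\sum_jc_j(t\bmod q_j)-\kappa L
\]
for the unique $\kappa\in\{0,\ldots,4s\}$ that puts the right side in $[0,L)$. Iterated addition, subtraction and comparison take logarithmic space, so the digits of $\tau$ are computable in logarithmic space from the residues and these tables.

Consider a test on $\tau$ computable in logarithmic space. Listing time-stamped configurations gives, in polynomial time, an acyclic deterministic branching program for it. The nonterminal nodes, including the start, query residues. Make each node an actuator register, and make each edge a switch that is closed when the queried residue equals the label of the edge. Every nonterminal node has exactly one closed outgoing edge. Hence the closed edges form a forest with one terminal in each tree, and the start is connected to the accepting terminal exactly when the test succeeds. We call this construction a \emph{link} between those two nodes.

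\emph{Step 4: the network.} Take a source register holding $\zero$, a sink register holding $\one$, and five actuator registers with delayed copies. At time $t$, actuator register $v$ and its copy represent the nodes $(v,t)$ and $(v,t-1)$. Use these registers as the ends of otherwise disjoint links, which connect
\begin{itemize}
\item the source and $(1,t)$ exactly when $\tau=1$;
\item $(v,t-1)$ and $(v',t)$ exactly when $2\le\tau\le T+1$ and $g(\tau-2)$ sends $v$ to $v'$;
\item $(1,t)$ and the sink exactly when $\tau=T+1$.
\end{itemize}
Consider the graph of closed switches unrolled over all $t\ge0$, with the source and the sink as single nodes. In each period, the links of the second kind form five disjoint paths. Different periods are connected only through the source and the sink. Thus the source is connected to the sink exactly when the product of the word fixes $1$, that is, when $\Psi$ is false.

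Define the initial state $x$ as follows. Nodes connected to the source by switches closed at time $0$ receive $\zero$, and all other nodes receive $\one$. The tables receive suitable projections, which exist by \eqref{eq:switch}. Monitor states are arbitrary. This takes polynomial time.

If $\Psi$ is false, a run that never blocks would map a closed path from the source to the sink to a walk from $\zero$ to $\one$ in the switch graph. So $x\notin\dom(C^*)$.

If $\Psi$ is true, assign $\zero$ to the connected component of the source in the unrolled graph, and $\one$ elsewhere. By \eqref{eq:switch}, tables can be chosen so that every monitor is satisfied. This assignment extends $x$, because no link connects its ends at time $0$, and no link ever connects $(v,0)$ or $(v,-1)$ to another end. The controller can load these values into the actuators at every step, so $x\in\dom(C^*)$.

In both cases, the source and the sink are disconnected in the graph unrolled over $0\le t\le T$. The same assignment rule on that graph gives $x\in Z_T$.
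\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:dich}
For every library $F$, exactly one of the following holds, and it is decidable which.
\begin{itemize}
\item[(a)] $F$ has a $k$-edge polymorphism for some $k$. Then, for all networks and safe sets over $F$, the iteration \eqref{eq:iter} stops after $O(n^{k-1})$ rounds, and a representation of the graph of $C^*$ is computable in polynomial time. From it one can, in polynomial time, test whether $u\in C^*(x)$ and find an element of $C^*(x)$ if there is one. Uniform reach-and-stay for targets over $F$ is also solvable in polynomial time, with the least deadline.
\item[(b)] $F$ has no edge polymorphism. Then deciding whether $x\in\dom(C^*)$ is PSPACE-hard, and \eqref{eq:iter} needs $2^{N^{\Omega(1)}}$ rounds on a family of networks. Both statements hold already for deterministic components with one state coordinate and bounded in-degree.
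\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:step}, all $Z_t$ are $p$-invariant, each round takes polynomial time, and there are $O(n^{k-1})$ rounds. One more application gives the graph of $C^*$. Singletons are $p$-invariant, so Lemma~\ref{lem:rep}(b) lets us fix the coordinates of $x$, and of $u$ if it is given. The resulting representation is nonempty exactly when a suitable pair exists, and any of its elements is such a pair.

For reach-and-stay, put $Z_0'=\Cont(\Safe\cap\Targ)$ and $Z'_{t+1}=\Safe\cap\Pre(Z_t')$. By induction, $Z_t'$ is the set of states from which deadline $t$ can be met. These sets increase and are $p$-invariant, so they become constant after $O(n^{k-1})$ rounds. At a state that first appears in $Z_t'$, the controller selects an input from $G(Z'_{\max(t-1,0)})$.

(b) By Lemma~\ref{lem:day}, Lemma~\ref{lem:hard} applies. Deciding the truth of $\Psi$ is PSPACE-complete \cite{SM73}. A false formula of length polynomial in $s$ gives $N=s^{O(1)}$ and $Z_{16^s}\neq\Cont(\Safe)$.

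Finally, the switch graph can be computed by enumerating the operations of arity $6$. If $\zero$ and $\one$ are connected, we are in case (a) by Lemma~\ref{lem:day}. Otherwise the networks of Lemma~\ref{lem:hard} violate the bound on the number of rounds in (a), so we are in case (b).
\end{proof}

One may ask for more than a polynomial algorithm, namely for a controller given by small tables. Call a relation \emph{$k$-decomposable} if it contains every tuple that agrees, on each set of at most $k$ coordinates, with some tuple of the relation. The next result transfers the static characterization of \cite{BP75,JCC98} to safety synthesis.

\begin{theorem}\label{thm:nu}
Let $k\ge2$. The set $\dom(C^*)$ is $k$-decomposable for all networks and safe sets over $F$ if and only if $F$ has a near-unanimity polymorphism of arity $k+1$. In that case the graph of $C^*$ is $k$-decomposable too.
\end{theorem}

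\begin{proof}
Such a polymorphism preserves the domain and the graph of $C^*$ by Lemma~\ref{lem:step}. Every relation preserved by a near-unanimity operation of arity $k+1$ is $k$-decomposable \cite{BP75}.

Conversely, let $\Omega\subseteq A^{k+1}$ consist of the tuples whose entries are all equal, with at most one exception. Let $\nu(\omega)$ be the repeated entry of $\omega\in\Omega$. For each $\omega$ take a holder $h_\omega$ and a delayed copy $c_\omega$ of it. Add a table of actuators, and monitors requiring the table to be a polymorphism $p$ of arity $k+1$ with $p(\omega)=c_\omega$ on $\Omega$. All states are safe.

Initialize the table and the copies according to the first projection, and fix the monitor states. The resulting state lies in $\dom(C^*)$ exactly when $h:\Omega\to A$ extends to a polymorphism. On any $k$ elements of $\Omega$, the map $\nu$ agrees with some projection, since at most $k$ of the $k+1$ positions are exceptional. By $k$-decomposability, the state with $h=\nu$ lies in $\dom(C^*)$. Thus $\nu$ extends to a polymorphism, which is a near-unanimity operation.
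\end{proof}

\begin{remark}
Extensions to stability and reachability were proposed as future work in \cite{SJZG21}. Theorem~\ref{thm:dich} classifies uniform reach-and-stay, since this objective includes safety. Reachability, however, is NP-hard for every library, by the encoding of \cite{SM73}. Given a $3$-CNF formula, read variable $j$ as true at time $t$ when the $j$th prime divides $t$. For each clause, a ring of delays whose length is the product of its primes displays whether the clause holds. By the Chinese remainder theorem, the decomposable target ``all rings display true'' is reached exactly when the formula is satisfiable.
\end{remark}

\section{Examples}

We apply the classification to three libraries. The examples are analytical.

\subsection{Schedule synchronization}

\subsubsection{Model description and control objective}
Let $x_i\in A=\{-q,\ldots,q\}$ be the deviation of vehicle $i$ from its timetable. A commanded deviation $u_i$ produces $x_i^+=\mathrm{sat}(u_i+d_i)$, where $d_i$ is an integer disturbance with $|d_i|\le\bar d$ and $\mathrm{sat}$ truncates to $A$. The command is enabled when
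\[
|u_i-x_i|\le c_i\qquad\text{and}\qquad|u_i-w_{ij}|\le h_{ij}\quad\text{for all }j\in\NN(i).
\]
Here $w_{ij}$ equals $x_j$ up to the tolerance $\delta_i$. The graph is arbitrary, of bounded in-degree. The safe set bounds individual deviations and any chosen differences $x_i-x_j$.

\subsubsection{Controller synthesis}
Besides the constants and $\eq$, the library contains the truncated shifts and the guards $(a,b)\mapsto a$ with domain $\{\phi(a)\le\chi(b)\}$. Each of $\phi,\chi:A\to\mathbb Z$ is nondecreasing or nonincreasing. The median of three numbers commutes with such maps and preserves the order, so it is a near-unanimity polymorphism. By Remark~\ref{rem:approx} and Theorems~\ref{thm:dich} and~\ref{thm:nu}, the maximal safety controller is described by tables on pairs of variables, not necessarily adjacent. For fixed $q$ it is computed in polynomial time, in $O(N^2)$ rounds, although the network has $(2q+1)^N$ states.

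\subsection{Modular counters}
Let $A=\mathbb Z/q\mathbb Z$ with $q\ge2$, and let $F$ consist of addition, the constants and $\eq$. Then $p(a,b,c)=b-a+c$ is a $2$-edge polymorphism. So \eqref{eq:iter} stops after $O(n)$ rounds, as in the classical invariant subspace algorithm, even under adversarial switching between affine modes. Every polymorphism is additive. A near-unanimity one would vanish on all unit vectors, and hence at $(1,\ldots,1)$, which is impossible. Thus synthesis is polynomial here although tables of bounded arity do not suffice.

\subsection{Saturating buffers}
Let $A=\{0,\ldots,q\}$ with $q\ge1$, and let $F$ contain $a\oplus b=\min(a+b,q)$, which models two flows merging into a finite buffer. Suppose that $p$ is a $k$-edge polymorphism. Take the $k$ argument tuples in \eqref{eq:edge} with $a=0$ and $b=q$. The operation $p$ returns $0$ on each, and their coordinatewise $\oplus$-sum is $(q,\ldots,q)$. Since $p$ commutes with $\oplus$, we obtain $q=0$, a contradiction. Exact safety synthesis over this library is therefore PSPACE-hard. The same argument applies with $\max$ in place of $\oplus$.

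\section{Conclusion}

We showed that indexed simulations are preserved by approximate composition and that, for nonblocking abstractions, they characterize the transfer of controllers. For finite libraries containing the constants and an equality test, we showed that an edge polymorphism removes the monolithic step from exact safety synthesis, and that the problem is PSPACE-hard without one. The hardness result uses unrestricted wiring and concerns exact synthesis, so it does not exclude efficient approximate methods or methods for special graphs. It remains open to characterize controller transfer for abstractions that may block, and to determine which hard libraries lead to EXPTIME-complete problems.

\end{document}
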